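\documentclass{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Proj}{\operatorname{Proj}_x}
\newcommand{\Fxy}{\mathcal{F}_{xy}^{*}}
\newcommand{\Fx}{\mathcal{F}_{x}^{+}}
\newcommand{\FT}{\mathcal{F}_{\mathcal{T}}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Projection Theorem for the Angular Constrained Minimum Spanning Tree Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP), points of the plane must be joined by a shortest tree whose edges, at each point, fit in a sector of $\alpha$ radians. Da Cunha proved that the projection of an extended formulation of the problem, $\Fxy$, is contained in a formulation $\Fx$ that uses only edge variables. His proof goes through Farkas multipliers, a separation linear program and a geometric lemma with two cases. We prove the theorem in a few lines, for every $\alpha\in(0,2\pi]$ and every point set, by one exchange of sums and one subtraction of angles. Duality, case distinctions and auxiliary results are not needed. A separate argument gives the reverse inclusion. Hence the two linear programming bounds always coincide, which answers a question left open by da Cunha.
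\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An instance of the Angular Constrained Minimum Spanning Tree Problem ($\alpha$-MSTP) consists of a set $V$ of $n\ge 2$ distinct points in the plane and an angle $\alpha\in(0,2\pi]$. Let $G=(V,E)$ be the complete graph on these points, and let $w_e$ be the Euclidean length of edge $e$. The goal is a spanning tree of least total length in which the edges at each vertex $i$ lie in a closed sector of $\alpha$ radians with apex $i$.

One may think of the sector as the beam of a directional antenna installed at $i$. As an illustration, let $i$ be the center of a regular pentagon and let $\alpha=\frac{\pi}{2}$. However the antenna is turned, it reaches at most two corners, so a feasible tree uses at most two of the five edges joining $i$ to them. This suggests two ways of modeling the problem. One can introduce variables that orient the antennas, or one can limit directly how many edges are taken from each set of edges at a vertex.

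The problem is due to Aschner and Katz \cite{aschner}, who studied its complexity and approximability. Cunha and Lucena \cite{cunhalucena} gave integer programming (IP) formulations of both kinds. Da Cunha \cite{cunha} refined them into a formulation $\Fxy$ with orientation variables and a formulation $\Fx$ without them. Theorem 1 of \cite{cunha} states that the projection of the first onto the edge variables is contained in the second. The proof in the appendix of that paper is the only earlier one we know of. The Linear Programming Relaxation (LPR) bounds of the two formulations agreed on all 234 instances tested there, and whether they always agree was left open.

Throughout, $w(\mathcal F)$ stands for the minimum of $\sum_{e\in E}w_ex_e$ over a polytope $\mathcal F$, with $w(\emptyset)=+\infty$.

\subsection{Our contribution}

We give a direct proof of da Cunha's theorem. The proof in \cite{cunha} first establishes a geometric lemma, treating collinear and non-collinear edges separately. It then describes the whole projection by Farkas multipliers, decomposes the resulting cuts by vertex and sets up a normalized separation program. Finally, it exhibits a feasible solution of that program and rescales it. Our proof is a single chain of inequalities, justified by one identity between angles.

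Two ingredients can already be found inside da Cunha's argument. His rescaled multipliers encode the sum of constraints that we take, and the second case of his Lemma~1 passes to the nearest edge in the anti-clockwise direction, as we do. The simplification is that these two steps suffice. The projection never has to be described, and the nearest edge settles all cases at once.

We also prove that the inclusion is an equality. For this we use the digraph that Bartholdi, Orlin and Ratliff \cite{bor} associated with circular-ones matrices. The polyhedra of such matrices were studied further by Gijswijt \cite{gijswijt}, Eisenbrand et al.\ \cite{eosv} and Bianchi et al.\ \cite{bianchi}. The technique is theirs, and we contribute only its application to $\alpha$-MSTP. The proof of da Cunha's theorem does not depend on this part.

Section~\ref{sec:notation} fixes the notation and Section~\ref{sec:formulations} recalls the two formulations. The short proof is in Section~\ref{sec:comparison}, and Section~\ref{sec:conclusions} has closing remarks. The reverse inclusion is proved in the Appendix.

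\section{Notation}
\label{sec:notation}

For $i\in V$, let $N_i=V\setminus\{i\}$. We identify a set of edges incident to $i$ with the set $S\subseteq N_i$ of their other endpoints. For $k,l\in N_i$, let $\measuredangle_{kil}\in[0,2\pi)$ be the anti-clockwise angle from the ray $ik$ to the ray $il$. It is zero when the rays coincide, in particular when $k=l$.

With $i$ fixed, we say that $k$ \emph{covers} $l$ if $\measuredangle_{kil}\le\alpha$. The vertices that cover $l$ form the set
\[
L_{il}=\{k\in N_i:\measuredangle_{kil}\le\alpha\}.
\]
For a nonempty $S\subseteq N_i$ and any $k\in N_i$, put
\[
v_{ik}(S)=|\{l\in S:\measuredangle_{kil}\le\alpha\}|,
\qquad
v_i(S)=\max_{j\in S}v_{ij}(S).
\]
Note that the maximum ranges over $S$ only. In \cite{cunha}, $v_i(S)$ is written $v^{(s(i),\alpha)}$, where $s(i)=\{\{i,l\}:l\in S\}$.

\section{IP formulations from earlier work}
\label{sec:formulations}

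Both formulations have a variable $x_e=x_{ij}=x_{ji}$ for each edge $e=\{i,j\}$. Both require $\mathbf x$ to lie in the spanning tree polytope
\[
\FT=\Big\{\mathbf x\in\mathbb R_{\ge0}^{E}:\ \sum_{e\in E}x_e=n-1,\ \
\sum_{e\subseteq U}x_e\le |U|-1\ \ (\emptyset\ne U\subset V)\Big\}.
\]

\subsection{Formulation $\Fxy$}

This formulation has a further variable $y_{ik}$ for each ordered pair of distinct vertices. The value $y_{ik}=1$ means that the sector at $i$ opens anti-clockwise from the ray $ik$. The polytope $\Fxy$ consists of the pairs $(\mathbf x,\mathbf y)$ with $\mathbf x\in\FT$ that satisfy, for every $i\in V$,
\begin{align}
\sum_{k\in N_i}y_{ik}&=1, \label{eq:assign}\\
y_{ik}&\ge0 && k\in N_i, \label{eq:nonneg}\\
x_{il}&\le\sum_{k\in L_{il}}y_{ik} && l\in N_i. \label{eq:cover}
\end{align}
Its projection is $\Proj(\Fxy)=\{\mathbf x:(\mathbf x,\mathbf y)\in\Fxy\text{ for some }\mathbf y\}$.

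\subsection{Formulation $\Fx$}

For $i\in V$ and a nonempty $S\subseteq N_i$, consider the inequality
\begin{equation}
\label{eq:lac}
\sum_{l\in S}x_{il}\le v_i(S).
\end{equation}
It is called a Lifted Angular Constraint (LAC) when $v_i(S\cup\{k\})>v_i(S)$ for all $k\in N_i\setminus S$. The polytope $\Fx$ consists of the points of $\FT$ that satisfy every LAC.

\section{Comparison of the formulations}
\label{sec:comparison}

\subsection{The projection theorem}

The idea is as follows. The left side of \eqref{eq:lac} is at most the average, with weights $y_{ik}$, of the number of vertices of $S$ in a sector. A sector loses none of these vertices when it is turned anti-clockwise until its first ray meets $S$.

\begin{theorem}[da Cunha \cite{cunha}]
\label{thm:main}
$\Proj(\Fxy)\subseteq\Fx$. Consequently, $w(\Fx)\le w(\Fxy)$.
\end{theorem}

\begin{proof}
Let $(\mathbf x,\mathbf y)\in\Fxy$, $i\in V$ and $\emptyset\ne S\subseteq N_i$. Given $k\in N_i$, choose $j\in S$ minimizing $\measuredangle_{kij}$. Every $l\in S$ then has
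\[
\measuredangle_{jil}=\measuredangle_{kil}-\measuredangle_{kij}\le\measuredangle_{kil},
\]
since angles subtract modulo $2\pi$ and this difference lies in $[0,2\pi)$. Hence $v_{ik}(S)\le v_{ij}(S)\le v_i(S)$, and \eqref{eq:assign}--\eqref{eq:cover} give
\[
\sum_{l\in S}x_{il}
\;\le\;\sum_{l\in S}\sum_{k\in L_{il}}y_{ik}
\;=\;\sum_{k\in N_i}y_{ik}\,v_{ik}(S)
\;\le\;v_i(S).
\]
So $\mathbf x\in\Fx$. The inequality between the bounds follows because the objective depends on $\mathbf x$ alone.
\end{proof}

\subsection{Equality of the LPR bounds}

The proof above shows that constraints \eqref{eq:assign}--\eqref{eq:cover} at a vertex imply all inequalities \eqref{eq:lac} at that vertex. They impose no further restriction on $\mathbf x\ge\mathbf 0$, because each $L_{il}$ is an interval in the cyclic order around $i$. This leads to the next result, which is proved in the Appendix.

\begin{theorem}
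\label{thm:equal}
$\Proj(\Fxy)=\Fx$. Consequently, $w(\Fx)=w(\Fxy)$.
\end{theorem}

\section{Conclusions}
\label{sec:conclusions}

The inclusion $\Proj(\Fxy)\subseteq\Fx$ follows from averaging over the orientations of one antenna. The reverse inclusion holds as well, which explains why the two bounds were identical in the experiments of \cite{cunha}.

The Appendix also has an algorithmic consequence. In \cite{cunha}, LACs are separated by enumerating subsets of edges, which takes exponential time in the worst case. By Lemma~\ref{lem:cycle}, one negative cycle search per vertex suffices. We have not tested whether this speeds up a Branch-and-cut algorithm in practice.

\appendix

\section{Proof of Theorem \ref{thm:equal}}

Fix $i\in V$ and $\mathbf x\in\mathbb R_{\ge0}^E$, and let $p=n-1$. Label the vertices of $N_i$ by the residues modulo $p$, in order of polar angle around $i$, breaking ties arbitrarily. Each $L_{il}$ contains $l$ and consists of all vertices whose directions lie in a closed arc. It is therefore a nonempty cyclic interval of labels.

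We build a digraph $D_i$ on the $p$ labels, with loops and parallel arcs allowed. A cyclic interval $I=\{a+1,\dots,a+|I|\}$ with a \emph{demand} $r$ gives an arc from $a$ to $a+|I|$ of cost $|I|/p-r$. If $|I|=p$, any one choice of $a$ will do. The $2p$ arcs of $D_i$ come from:
\begin{itemize}
\item the intervals $\{k\}$, $k\in N_i$, with demand $0$;
\item the intervals $L_{il}$, $l\in N_i$, with demand $x_{il}$.
\end{itemize}
These are the forward arcs of the construction of \cite{bor}, as presented in \cite[Definition 2.1]{bianchi}. The winding number count below also appears in \cite[Lemma 4.1]{bianchi}.

\begin{lemma}
\label{lem:cycle}
If $D_i$ has a cycle of negative cost, then $\mathbf x$ violates an inequality \eqref{eq:lac} at $i$. Otherwise, there are numbers $y_{ik}$, $k\in N_i$, that satisfy \eqref{eq:assign}--\eqref{eq:cover} at $i$.
\end{lemma}

\begin{proof}
Take a simple directed cycle of negative cost, and let $S$ be the set of those $l$ for which it uses the arc of $L_{il}$. The intervals of its successive arcs are laid end to end and return to the starting point. Thus every label belongs to the same number $q\ge1$ of them, and their sizes add up to $qp$. The cost of the cycle is therefore $q-\sum_{l\in S}x_{il}<0$. In particular, $S\neq\emptyset$. Each label $k$ lies in $L_{il}$ for at most $q$ elements $l\in S$, which means that $v_{ik}(S)\le q$. Hence
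\[
v_i(S)\le q<\sum_{l\in S}x_{il}.
\]

Now suppose that no cycle has negative cost. Let $d_b$ be the least cost of a directed walk ending at $b$, the empty walk included. This number is finite, and $d_b\le d_a+c$ for each arc of cost $c$ from $a$ to $b$. Define
\[
y_{ik}=\frac1p+d_{k-1}-d_k.
\]
Summing over all $k$ gives \eqref{eq:assign}. For an arc with interval $I=\{a+1,\dots,a+|I|\}$ and demand $r$, the sum over $I$ telescopes:
\[
\sum_{k\in I}y_{ik}=\frac{|I|}{p}+d_a-d_{a+|I|}\ge r.
\]
For the two kinds of arcs, this is \eqref{eq:nonneg} and \eqref{eq:cover}, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equal}]
By Theorem~\ref{thm:main}, it remains to show that each $\mathbf x\in\Fx$ lies in $\Proj(\Fxy)$. Given $i\in V$ and $\emptyset\ne S\subseteq N_i$, take an inclusion-maximal $S'$ with $S\subseteq S'\subseteq N_i$ and $v_i(S')\le v_i(S)$. By maximality, $S'$ defines a LAC. Since $\mathbf x\ge\mathbf 0$,
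\[
\sum_{l\in S}x_{il}\le\sum_{l\in S'}x_{il}\le v_i(S')\le v_i(S).
\]
So $\mathbf x$ satisfies all inequalities \eqref{eq:lac}, and Lemma~\ref{lem:cycle} supplies values $y_{ik}$ at every vertex $i$. Different vertices share no $\mathbf y$ variable, so these values together give $(\mathbf x,\mathbf y)\in\Fxy$.
\end{proof}

Finally, we justify the remark on separation. Since $D_i$ has $n-1$ nodes and $2(n-1)$ arcs, the Bellman--Ford algorithm finds a negative cycle, or shows that there is none, in $O(n^2)$ arithmetic operations. If there is none, Lemma~\ref{lem:cycle} and the computation in the proof of Theorem~\ref{thm:main} show that every LAC at $i$ holds. Otherwise, the cycle gives a set $S$ that violates \eqref{eq:lac}. Adding vertices to $S$ one at a time, for as long as this is possible without increasing $v_i(S)$, produces a violated LAC in polynomial time.

\end{document}
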